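# Accessibility of the Most Promising Area in Box-Constrained COMPASS

Claude

*Autonomous unpublished manuscript*

The COMPASS algorithm for discrete optimization via simulation draws candidates from a most promising area, the set of integer points in a Voronoi cell. Its coordinate sampler is asymptotically uniform only on the part of that area it can access. We determine how small this part can be when the feasible region is an integer box. In every dimension $d\ge3$ the accessible fraction is at least $d^{-d}$, whatever the box and the visited solutions. If at most $M$ solutions have been visited and $M\ge d^2$, the worst-case fraction is $\big((1+o(1))\,d^{\mu/d}/\mu\big)^d$ as $d\to\infty$, where $\mu=\min\{\log_2M,\ d/\ln d\}$. With no limit on $M$, it is $\big((e+o(1))\ln d/d\big)^d$.

*Subject classifications:* simulation: optimization via simulation; probability: Markov chain sampling; mathematics: digital Voronoi cells.

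## 1. Introduction

Random search is a standard way to optimize a simulated system over integer decision variables, and COMPASS (Hong and Nelson 2006) is among its best-known forms. COMPASS draws new candidates from the *most promising area*, which consists of the feasible solutions for which the sample best is a nearest visited solution. The algorithm is stated with uniform sampling. To implement this step, Hong and Nelson introduce revised Mix-D (RMD), a random walk that starts at the sample best and moves parallel to the coordinate axes.

Their Theorem 3 shows that the limiting distribution of RMD is uniform on the solutions *accessible* from the sample best. It does not say how many solutions these are. We therefore ask: **how much of the most promising area can RMD reach?**

For an arbitrary convex region there is no guarantee, because on a diagonal segment the walk never moves. A most promising area is more special. Each face created by a visited solution has its direction and its position determined by the same integer vector. We show that this arithmetic structure gives a guarantee when the feasible region is a box, and we determine the strength of that guarantee.

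Our first result holds in every dimension $d\ge3$. Let $n$ be the largest odd integer not exceeding $d$. If the cell is contracted toward the sample best by a factor greater than $n$, every rounding of every point in it is accessible. The threshold $n$ is exact. Consequently RMD reaches at least a fraction $n^{-d}$ of the area, however large the box is and however long the search has run.

Our main result identifies the $d$th root of the worst-case fraction, including its constant, as $d\to\infty$. Suppose that at most $M$ solutions have been visited, with $M\ge d^2$. The root is asymptotic to $1/\log_2M$ as long as $\log_2M=o(d/\ln d)$. It is asymptotic to $e\ln d/d$ once $\log_2M\ge d/\ln d$.

Related work is reviewed in §2. We treat a fixed dimension in §3 and high dimensions in §4. The configurations that make both theorems sharp are built in §5. Two small examples appear in §6, and §7 concludes.

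## 2. Background

Three lines of research bear on our question: sampling rules for COMPASS, sampling of integer points in general sets, and digital Voronoi diagrams.

The convergence proof for COMPASS needs only that unvisited neighbors of the sample best can be sampled, and RMD has this property. Later work has concentrated on the choice of sampling distribution. Hong et al. (2010) explain why uniform sampling deteriorates in high dimensions and propose sampling along the axes through the sample best. Xu et al. (2013) replace the Voronoi cell by a hyperbox. Fan et al. (2024) survey these developments. To our knowledge, the size of the set accessible to RMD has not been studied.

For general sets, the danger that a coordinate walk becomes trapped is well known. Mix-D (Pichitlamken and Nelson 2003) and discrete hit-and-run (Baumert et al. 2009) avoid it by allowing more general moves. Kannan and Vempala (1997) sample the integer points of a polytope by randomized rounding, provided that it contains a ball whose radius is of order $d$ times the square root of the logarithm of the number of facets. A most promising area need not contain such a ball. Indeed, COMPASS is designed to shrink it to a single solution.

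In image processing it has long been known that the pixels of a Voronoi cell can be disconnected, which causes errors in distance transforms computed by propagation (Danielsson 1980, Cuisenaire and Macq 1999). Cao et al. (2015) prove that the planar diagram obtained by flooding from the sites is topologically correct. These studies concern mainly the plane. We know of no earlier determination of how the connected fraction of a cell depends on the dimension or on the number of sites.

Several of our tools are borrowed. Rounding with the slack that integer constraints provide is used by Neumann et al. (2019). Randomized rounding with exponential moment bounds goes back to Raghavan and Thompson (1987). Lemma 2 is a familiar fact about digitizing connected sets (see Brimkov and Brimkov 2018), and Equation (9) is a standard mixed-volume expansion (see Schneider 2014).

## 3. Accessibility in a Fixed Dimension

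Let $\Theta\subset\mathbb Z^d$ be the feasible set and $\mathcal V\subseteq\Theta$ the set of visited solutions. Translate coordinates so that the sample best is $\mathbf 0\in\mathcal V$. We call $(\Theta,\mathcal V)$ a *configuration*. Its most promising area is
$$
\mathcal C=\{\mathbf x\in\Theta:\ \|\mathbf x\|\le\|\mathbf x-\mathbf z\|\ \text{ for all }\mathbf z\in\mathcal V\},
$$
where $\|\cdot\|$ is the Euclidean norm. The following assumption is in force throughout.

**Assumption 1.** *There are integers $\underline b_i\le0\le\bar b_i$ such that $\Theta=\prod_{i=1}^d\{\underline b_i,\dots,\bar b_i\}$.*

This covers bound-constrained problems. It also covers the unconstrained version of COMPASS, with $\Theta$ taken to be the integer points of its current hyper-rectangle.

One step of RMD picks an axis at random. It then moves to a uniformly chosen point of $\mathcal C$ on the line through the current point parallel to that axis. Call two integer points *adjacent* if their distance is 1. The points of $\mathcal C$ on such a line are consecutive, so the accessible set $\mathcal H$ is the connected component of $\mathbf 0$ in $\mathcal C$. The total variation distance between the limiting distribution of RMD and the uniform distribution on $\mathcal C$ is $1-|\mathcal H|/|\mathcal C|$.

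The bounds can be represented by $2d$ artificial visited solutions. With $\mathbf e_i$ the $i$th unit vector, define the set of *sites* and its cell by
$$
Z=(\mathcal V\setminus\{\mathbf 0\})\cup\{(2\bar b_i+1)\mathbf e_i,\ (2\underline b_i-1)\mathbf e_i:\ 1\le i\le d\},
$$
$$
K=\{\mathbf y\in\mathbb R^d:\ 2\mathbf z'\mathbf y\le\|\mathbf z\|^2\ \text{ for all }\mathbf z\in Z\}.
$$
The artificial sites impose $\underline b_i-\frac12\le y_i\le\bar b_i+\frac12$. Hence $K$ is compact and convex, and $\mathcal C=K\cap\mathbb Z^d$. Moreover, $K$ contains $[-\frac12,\frac12]^d$, because $\|\mathbf z\|_1\le\|\mathbf z\|^2$ for integer vectors.

Let $R(\mathbf y)=\{\mathbf x\in\mathbb Z^d:\|\mathbf x-\mathbf y\|_\infty\le\frac12\}$ be the set of roundings of $\mathbf y$. Let $[\mathbf y]$ be the rounding in which ties go up. We call $\mathbf y$ *safe* if $R(\mathbf y)\subseteq\mathcal C$.

**Theorem 1.** *Let $d\ge3$, and let $n$ be the largest odd integer not exceeding $d$. Under Assumption 1 the following hold.*

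*(a) If $0<t<1/n$ and $\mathbf y\in tK$, then $R(\mathbf y)\subseteq\mathcal H$.*

*(b) For every $\mathbf x\in\mathcal C$ we have $[\mathbf x/n]\in\mathcal H$. In particular, $|\mathcal H|\ge n^{-d}|\mathcal C|$.*

*(c) For every such $d$, there is a configuration for which (a) fails at $t=1/n$.*

**Remarks.** 1. The limiting distribution of RMD therefore gives no solution more than $n^d$ times its uniform probability.

2. Assumption 1 cannot simply be dropped. The side constraint $x_1=\dots=x_d$ leaves $\mathcal H=\{\mathbf 0\}$, while $\mathcal C$ can be arbitrarily large.

Our arguments start from one inequality. If $\mathbf y\in tK$, $\mathbf x\in\mathbb Z^d$ and $\mathbf z\in Z$, then $2\mathbf z'\mathbf y\le t\|\mathbf z\|^2$, and so
$$
2\mathbf z'\mathbf x-\|\mathbf z\|^2\le\sum_{i=1}^d\phi_i,\qquad \phi_i=2z_i(x_i-y_i)-(1-t)z_i^2. \tag{1}
$$
The left-hand side is an integer. Thus, if $\mathbf x\notin\mathcal C$, it is at least 1 for some site.

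The proof of Theorem 1 uses two lemmas. The proofs of all lemmas are given in the appendix.

**Lemma 1.** *Let $0<t\le\frac12$, $\mathbf y\in tK$, $\mathbf x\in R(\mathbf y)$ and $\mathbf z\in Z$. Then*
$$
2\mathbf z'\mathbf x-\|\mathbf z\|^2\le t\,\Big|\big\{i:\ |z_i|=1,\ \operatorname{dist}(y_i,\mathbb Z+\tfrac12)<t/2\big\}\Big|.
$$

**Lemma 2.** *If every point of a continuous path in $\mathbb R^d$ is safe, then all roundings of all its points lie in one component of $\mathcal C$.*

**Proof of Theorem 1(a) and (b).** Take $\mathbf y\in tK$, $\mathbf x\in R(\mathbf y)$ and $\mathbf z\in Z$. If at most $n$ coordinates of $\mathbf z$ equal $\pm1$, Lemma 1 gives $2\mathbf z'\mathbf x-\|\mathbf z\|^2\le tn<1$. Otherwise $d=n+1$ is even and all coordinates of $\mathbf z$ equal $\pm1$. Then $2\mathbf z'\mathbf x-\|\mathbf z\|^2$ is an even integer that is at most $td<2$. In both cases it is nonpositive, so every point of $tK$ is safe. Applying Lemma 2 to the segment from $\mathbf 0$ to $\mathbf y$ proves (a).

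Because $n$ is odd, no coordinate of $\mathbf x/n$ is a half-integer. Hence $[\mathbf x/n]=[t\mathbf x]$ for $t$ slightly below $1/n$, and this point lies in $\mathcal H$ by (a). The map $\mathbf x\mapsto[\mathbf x/n]$ is $n^d$-to-one on $\mathbb Z^d$, which proves (b). □

Part (c) is proved in §5.

## 4. Accessibility in High Dimensions

Let $\rho(d,M)$ be the infimum of $|\mathcal H|/|\mathcal C|$ over all $d$-dimensional configurations that satisfy Assumption 1 and have $|\mathcal V|\le M$. We allow $M=\infty$.

**Theorem 2.** *Let $\mu=\min\{\log_2M,\ d/\ln d\}$. As $d\to\infty$, uniformly over $d^2\le M\le\infty$,*
$$
\rho(d,M)^{1/d}=(1+o(1))\,\frac{d^{\mu/d}}{\mu}. \tag{2}
$$

**Remarks.** 1. The factor $d^{\mu/d}$ lies between 1 and $e$. If $M\ge d^2$ grows polynomially in $d$, the right-hand side is asymptotic to $1/\log_2M$. If $M=\infty$, it is asymptotic to $e\ln d/d$.

2. Although the contraction threshold in Theorem 1 is exact, the resulting count is not. The worst-case fraction exceeds $n^{-d}$ by a factor $((e+o(1))\ln d)^d$.

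3. The construction in §5 explains the formula. About $2^m$ visited solutions can block the walk in $m$ of the coordinates, and each of the other $d-m$ coordinates then loses a factor of about $m$. The quantity $m^{m-d}$ is smallest near $m=d/\ln d$.

This section proves the lower bound in (2). We compare both $|\mathcal C|$ and $|\mathcal H|$ with the volume of one coordinate projection of $K$. For $J\subseteq\{1,\dots,d\}$, a subscript $J$ denotes projection onto the coordinates in $J$. Volumes are taken in $\mathbb R^J$, with $\operatorname{vol}(K_\varnothing)=1$.

**Lemma 3.** *Fix $\lambda>0$. Let $J$ maximize $\lambda^{d-|J|}\operatorname{vol}(K_J)$, and put $j=d-|J|$.*

*(a) $|\mathcal C|\le(1+1/\lambda)^d\lambda^j\operatorname{vol}(K_J)$.*

*(b) For every $a>0$ there is an axis-parallel cube $B\subset\mathbb R^J$ of side $a$ with $\operatorname{vol}(K_J\cap B)\ge(1+a/\lambda)^{-d}\operatorname{vol}(B)$.*

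The next lemma turns a local statement about random roundings into a count of accessible points. It avoids a union bound along paths in $K$, which may be arbitrarily long.

**Lemma 4.** *Let $\mathbf W$ and $\widetilde{\mathbf W}$ be independent random vectors with a common density on $\mathbb R^d$, and let $s>0$. Suppose that $[\mathbf W]\in\mathcal H$ almost surely. Suppose also that, for each $\mathbf y\in sK$, the points $[\mathbf y+\mathbf W]$ and $[\mathbf y+\widetilde{\mathbf W}]$ lie in one component of $\mathcal C$ with probability greater than $\frac12$. Then $|\mathcal H|\ge\frac12s^{|J|}\operatorname{vol}(K_J)$ for every $J$.*

We apply Lemma 4 with two different perturbations. The first exploits a limit on the number of sites.

**Proposition 1.** *For $N\ge55$, put*
$$
\beta=\ln N+2\ln\ln N,\qquad t_N=\frac1\beta\ln\frac{1-1/\beta}{1/2+e^{-\beta}},
$$
*so that $t_N\log_2N\to1$ as $N\to\infty$. If $|Z|\le N$, then $|\mathcal H|\ge\frac12t_N^{|J|}\operatorname{vol}(K_J)$ for every $J$. Consequently,*
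$$
|\mathcal H|/|\mathcal C|\ge\tfrac12(1+1/t_N)^{-d}. \tag{3}
$$

**Proof.** Write $t=t_N$. For $N\ge55$ we have $\beta>6$, $0<\beta t<\ln2$ and $N\beta e^{-\beta}<\frac12$. Let $\mathbf W$ be uniform on $[-\frac1{2\beta},\frac1{2\beta}]^d$, so that $[\mathbf W]=\mathbf 0$. Fix $\mathbf y\in tK$ and $\mathbf z\in Z$, and put $\mathbf x=[\mathbf y+\mathbf W]$. The terms $\phi_i$ in (1) are independent. We claim that
$$
\mathrm E\,e^{\beta\phi_i}\le1-1/\beta\qquad\text{whenever }z_i\ne0. \tag{4}
$$

Suppose first that $z_i=1$; the case $z_i=-1$ is symmetric. Write $y_i=\lfloor y_i\rfloor+\frac12+\omega$. If $W_i\ge-\omega$, then $x_i=\lfloor y_i\rfloor+1$ and $\phi_i=t-2\omega$. This event has probability at most $\max\{0,\frac12+\beta\omega\}\le\frac12e^{2\beta\omega}$. Otherwise $x_i=\lfloor y_i\rfloor$ and $\phi_i\le t-1$. Therefore
$$
\mathrm E\,e^{\beta\phi_i}\le e^{\beta t}\big(\tfrac12+e^{-\beta}\big)=1-1/\beta .
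$$
Now suppose that $|z_i|\ge2$. Using $|x_i-y_i|\le\frac12+\frac1{2\beta}$ and $z_i^2\ge2|z_i|$, we obtain
$$
\beta\phi_i\le|z_i|(1+2\beta t-\beta)<-\ln2 .
$$
This proves (4). If $\mathbf z$ has $w$ nonzero coordinates, then (1), (4) and Markov's inequality give
$$
\mathrm P\{2\mathbf z'\mathbf x>\|\mathbf z\|^2\}\le e^{-\beta}(1-1/\beta)^w. \tag{5}
$$

For $h=0,\dots,d$, let $\mathbf x^{(h)}$ take its first $h$ coordinates from $[\mathbf y+\widetilde{\mathbf W}]$ and the rest from $[\mathbf y+\mathbf W]$. Each $\mathbf x^{(h)}$ has the distribution of $\mathbf x$, and consecutive points are equal or adjacent. The value $\mathbf z'\mathbf x^{(h)}$ can change only at an index with $z_h\ne0$. To check the constraint of $\mathbf z$ along the whole path, it therefore suffices to check $w+1$ fixed indices.

We have $(w+1)(1-1/\beta)^w\le\sum_{i\ge0}(1-1/\beta)^i=\beta$. By (5), the path leaves $\mathcal C$ with probability at most $N\beta e^{-\beta}<\frac12$. Lemma 4 with $s=t$ proves the first assertion. Combining it with Lemma 3(a) for $\lambda=1/t$ gives (3). □

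The second perturbation is drawn from the cell itself and works for any number of sites.

**Proposition 2.** *Put $\kappa=\ln d$ and $q=\lceil d/\kappa^2\rceil$. Let $J$ and $j$ be given by Lemma 3 with $\lambda=\kappa^9$. If $d$ exceeds an absolute constant, then*
$$
|\mathcal H|\ge\tfrac12s^{|J|}\operatorname{vol}(K_J),\qquad s=\frac{1-2/\kappa}{j+q}.
$$

**Proof.** The claim is trivial if $J=\varnothing$, so assume otherwise. Put
$$
t=\frac1{j+q},\qquad\tau=\frac1{d\kappa},\qquad a=\kappa^6 .
$$
For large $d$ we have $\frac1{2d}\le t\le\kappa^2/d<\frac14$, $s+\tau\le t$ and $\tau a=\kappa^5/d\le\frac12$.

Take the cube $B$ of Lemma 3(b). Choose $\mathbf X\in K$ by drawing $\mathbf X_J$ uniformly from $K_J\cap B$ and then drawing the remaining coordinates uniformly from the corresponding section of $K$. Because $K$ has interior points, almost every section has positive volume, and $\mathbf X$ has a density. Let $\mathbf W=\tau\mathbf X$. Since $\tau<1/n$, Theorem 1(a) gives $[\mathbf W]\in\mathcal H$.

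Fix $\mathbf y\in sK$, and let $\widetilde{\mathbf X}$ be an independent copy of $\mathbf X$. By convexity, the segment
$$
\mathbf y(\sigma)=\mathbf y+\tau\big((1-\sigma)\mathbf X+\sigma\widetilde{\mathbf X}\big),\qquad0\le\sigma\le1,
$$
lies in $tK$. By Lemmas 2 and 4, it suffices to show that all its points are safe with probability greater than $\frac12$.

Suppose that $\mathbf y(\sigma)$ is not safe. By Lemma 1, at least $1/t=j+q$ of its coordinates are within $t/2$ of a half-integer. At least $q$ of these belong to $J$. Coordinates in $J$ move at speed at most $\tau a\le\frac12$. Replacing $\sigma$ by the nearest multiple of $1/d$ thus moves each of them by at most $\frac1{4d}\le t/2$. Hence, for some $\sigma\in\{0,1/d,\dots,1\}$, the event
$$
E_\sigma=\big\{\text{at least $q$ indices $i\in J$ have }\operatorname{dist}(y_i(\sigma),\mathbb Z+\tfrac12)\le t\big\}
$$
occurs. This event depends only on $(\mathbf X_J,\widetilde{\mathbf X}_J)$.

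We first bound its probability as if this pair were uniform on $B\times B$. The variables $y_i(\sigma)$, $i\in J$, are then independent. Each has density at most $2/(\tau a)$ and is supported on an interval of length at most $\frac12$. Such an interval meets at most one of the windows of length $2t$ centered at the half-integers. Each coordinate therefore falls in a window with probability at most $4t/(\tau a)\le4/\kappa^3$. For large $d$, the probability of $E_\sigma$ is at most
$$
\binom dq\Big(\frac4{\kappa^3}\Big)^q\le\Big(\frac{4e}{\kappa}\Big)^q\le e^{-q}.
$$

By Lemma 3(b), the true law of the pair has density at most $(1+a/\lambda)^{2d}\le e^{2d/\kappa^3}\le e^{q/2}$ relative to the uniform law on $B\times B$. The segment thus contains an unsafe point with probability at most $(d+1)e^{-q/2}$, which is less than $\frac12$ for large $d$. □

**Proof of the Lower Bound in Theorem 2.** All error terms below are uniform in $M$ and in the configuration. When $M$ is finite, $|Z|\le M+2d\le2M$, so Proposition 1 applies with $N=2M$.

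Suppose first that $\log_2M\le d/\kappa^2$. Then $\mu=\log_2M$ and $1\le d^{\mu/d}\le e^{1/\kappa}\to1$. The bound follows from (3).

Now suppose that $\log_2M>d/\kappa^2$. Take $\lambda$, $J$, $j$ and $q$ as in Proposition 2, and put
$$
\nu=\min\{j+q,\ \log_2M\}\ge d/\kappa^2 .
$$
Use Proposition 2 if $\nu=j+q$, and Proposition 1 otherwise. In either case,
$$
|\mathcal H|\ge\tfrac12\Big(\frac{1-o(1)}{\nu}\Big)^{d-j}\operatorname{vol}(K_J).
$$
Together with Lemma 3(a), this gives
$$
\ln\frac{|\mathcal C|}{|\mathcal H|}\le d\ln\nu-j\ln(\nu/\lambda)+o(d). \tag{6}
$$

Let $\gamma=1-11(\ln\kappa)/\kappa$, which tends to 1. Then $\ln(\nu/\lambda)\ge\gamma\kappa>0$. Since $j\ge\nu-q$ and $\kappa q=o(d)$, we have $j\ln(\nu/\lambda)\ge\gamma\kappa\nu-o(d)$. With $f(x)=\ln x-\kappa x/d$, Inequality (6) becomes
$$
\frac1d\ln\frac{|\mathcal C|}{|\mathcal H|}\le f(\gamma\nu)+o(1).
$$
The function $f$ increases up to $d/\kappa$ and decreases afterward. Because $\gamma\nu\le\log_2M$, it follows that $f(\gamma\nu)\le f(\mu)$. Finally, $e^{-f(\mu)}=d^{\mu/d}/\mu$. □

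## 5. Construction of Poorly Accessible Areas

We now build a barrier in one block of coordinates and tie the range of every other coordinate to that block.

**Proposition 3.** *Let $m=2r+1$ be odd with $3\le m\le d$, and let $1\le\ell\le r+1$ be an integer. There is a configuration satisfying Assumption 1 in which $\mathcal V$ is connected, $|\mathcal V|\le1+m(d+2^m+dm^\ell)$, and*
$$
\frac{|\mathcal H|}{|\mathcal C|}\le4^m\Big(\frac{1+3/\ell}{m-1}\Big)^{d-m}. \tag{7}
$$

**Proof.** Let $\Theta=\{-1,\dots,d^2\}^d$, and write $\mathbf x=(\mathbf u,\mathbf v)\in\mathbb Z^m\times\mathbb Z^{d-m}$. For $S\subseteq\{1,\dots,m\}$, let $\mathbf 1_S$ be its indicator vector and $u(S)=\sum_{i\in S}u_i$. Visit the origin and the following three families of solutions.

| Family | Visited solutions | Resulting constraints on integer points |
|---|---|---|
| I | $-\mathbf e_i$, for $1\le i\le d$ | $x_i\ge0$ |
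| II | $(\mathbf 1_S-\mathbf 1_{S^c},\mathbf 0)$, for all $S$ of size $r+1$ | $u(S)-u(S^c)\le r$ |
| III | $(-\mathbf 1_T,\mathbf e_i)$, for all $T$ of size $\ell$ and $1\le i\le d-m$ | $v_i\le u(T)+(\ell+1)/2$ |

Join each of these solutions to the origin by a shortest lattice path that takes its negative steps first, and visit the intermediate points as well. Each path has at most $m$ steps. Thus $\mathcal V$ is connected and obeys the stated bound on its size. Every intermediate point has $\mathbf v$-part zero and a $\mathbf u$-part whose coordinates have a nonpositive sum.

No point of $\mathcal C$ has $\|\mathbf u\|_1=r+1$. Indeed, such a $\mathbf u$ is nonnegative and is supported in some $S$ of size $r+1$, so it violates Family II. A unit step changes $\|\mathbf u\|_1$ by at most one. Therefore
$$
\|\mathbf u\|_1\le r\qquad\text{for all }(\mathbf u,\mathbf v)\in\mathcal H. \tag{8}
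$$
There are $\binom{m+r}r\le4^m$ such nonnegative vectors $\mathbf u$. Each has at least $r+1\ge\ell$ zero coordinates, so Family III forces $0\le v_i\le(\ell+1)/2$ for all $i$. Hence
$$
|\mathcal H|\le4^m\big((\ell+3)/2\big)^{d-m}.
$$

On the other hand, take $\mathbf u=(r,\dots,r)$ and any integer vector $\mathbf v$ with $0\le v_i\le r\ell$. This point lies in $\Theta$ and satisfies the constraints of all three families. Its inner product with every intermediate point is nonpositive, so it belongs to $\mathcal C$. Thus $|\mathcal C|\ge(r\ell)^{d-m}$, and (7) follows from $2r=m-1$. □

**Proof of Theorem 1(c).** Use the construction with $m=n$ and $\ell=1$. The point $\mathbf y$ with $\mathbf u$-part $(n/2,\dots,n/2)$ and $\mathbf v$-part zero lies in $K$. It satisfies $2\mathbf z'\mathbf y=\|\mathbf z\|^2$ for Family II, has a nonpositive inner product with all other visited solutions, and obeys the bounds. One rounding of $\mathbf y/n$ has $\mathbf u=(1,\dots,1)$, and this rounding is inaccessible by (8). □

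**Proof of the Upper Bound in Theorem 2.** The assumption $M\ge d^2$ ensures that $\mu\to\infty$ uniformly. Let $m$ be the largest odd integer not exceeding $\mu-\sqrt\mu$, and let $\ell=\lceil\ln m\rceil$. If $M$ is finite, then $2^\mu\le M$ and $d\le\sqrt M$. Proposition 3 then uses at most
$$
m2^m+3dm^{\ell+1}\le\mu2^{-\sqrt\mu}M+\sqrt M\,2^{o(\mu)}=o(M)
$$
visited solutions, so the configuration is admissible for large $d$. Since $m/d\to0$, $m/\mu\to1$ and $\ell\to\infty$, Inequality (7) gives
$$
\rho(d,M)^{1/d}\le(1+o(1))\frac{(m-1)^{m/d}}{m-1}\le(1+o(1))\frac{d^{\mu/d}}\mu .\qquad\square
$$

**Remark.** The configurations in Proposition 3 are states that COMPASS can enter when it samples with RMD. Suppose that it starts at the origin, that observations are independent and normal with positive variance, and that every visited solution receives a new observation in each iteration. Any visited solution can then become the sample best. Any one of its unvisited neighbors can be returned by all draws of the next iteration. Because $\mathcal V$ is connected, it can be generated one point at a time, with the origin as the final sample best. This event has positive probability, but we make no claim that it is likely.

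## 6. Illustrative Examples

Disconnection already occurs in the plane. Let $\Theta$ be any box containing
$$
\mathcal V=\{(0,0),(-1,0),(0,-1),(2,-1),(-1,2)\}.
$$
The constraints are $\mathbf x\ge\mathbf 0$, $2x_1-x_2\le2$ and $2x_2-x_1\le2$. Thus $\mathcal H=\{0,1\}^2$, while $\mathcal C=\mathcal H\cup\{(2,2)\}$.

The loss can be large in ten dimensions, the dimension of the quadratic test problem of Hong and Nelson (2006). Take Families I–III with $d=10$, $m=3$ and $\ell=2$, and omit the intermediate points. Including the origin, there are 35 visited solutions. Families I and II allow only
$$
\mathbf u\in\{\mathbf 0,\ \mathbf e_1,\ \mathbf e_2,\ \mathbf e_3,\ (1,1,1)\}.
$$
For the first four values, Family III allows $\mathbf v\in\{0,1\}^7$. For the last, it allows $\mathbf v\in\{0,1,2,3\}^7$. Hence $|\mathcal H|=512$ and $|\mathcal C|=16{,}896$. However long its warm-up period is, RMD reaches exactly $1/33$ of the most promising area.

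## 7. Conclusions

For box-constrained problems, RMD always reaches a share of the most promising area that is bounded below in terms of the dimension alone. We have found the exact contraction threshold behind this guarantee for every $d\ge3$. We have also found the asymptotic value of the $d$th root of the worst-case share, for every limit $M\ge d^2$ on the number of visited solutions. The convergence theorems for COMPASS are unaffected. However, results derived for uniform sampling do not automatically describe an implementation that uses RMD, even with unlimited warm-up.

Our results concern accessibility and do not imply rapid mixing. For example, take $\Theta=\{-1,0,1\}^d$ and visit the origin, every $-\mathbf e_i$, and $\mathbf e_i+\mathbf e_k$ for each edge $\{i,k\}$ of a graph. Then RMD is the Glauber dynamics on the independent sets of that graph, which can mix exponentially slowly (Dyer et al. 2002). The exact worst-case fraction in small dimensions, and the fraction in a typical run of COMPASS, remain to be determined.

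## Appendix

**Proof of Lemma 1.** We bound the terms in (1). If $z_i=0$, then $\phi_i=0$. If $|z_i|\ge2$, then $\phi_i\le|z_i|-z_i^2/2\le0$. If $|z_i|=1$, then
$$
\phi_i\le2|x_i-y_i|-1+t=t-2\operatorname{dist}(y_i,\mathbb Z+\tfrac12).
$$
This is at most $t$, and it is positive only if the distance is less than $t/2$. □

**Proof of Lemma 2.** The set $R(\mathbf y)$ is a product of sets of one or two consecutive integers, so it is connected. If $\mathbf y$ is safe, $R(\mathbf y)$ therefore lies in a single component of $\mathcal C$. Also, $R(\tilde{\mathbf y})\subseteq R(\mathbf y)$ for all $\tilde{\mathbf y}$ sufficiently close to $\mathbf y$. The component is thus locally constant along the path, and hence constant. □

**Proof of Lemma 3.** Adding a segment of length $a$ to a compact convex set increases its volume by $a$ times the volume of its projection along that segment. Induction over the coordinate directions gives, for any index set $J$,
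$$
\operatorname{vol}\big(K_J+[-\tfrac a2,\tfrac a2]^J\big)=\sum_{I\subseteq J}a^{|J|-|I|}\operatorname{vol}(K_I). \tag{9}
$$
From now on let $J$ be the maximizer, so that
$$
\operatorname{vol}(K_I)\le\lambda^{|I|-|J|}\operatorname{vol}(K_J)\qquad\text{for every }I\subseteq\{1,\dots,d\}. \tag{10}
$$

The unit cubes centered at the points of $\mathcal C$ have disjoint interiors and lie in $K+[-\frac12,\frac12]^d$. Applying (9) to the full index set with $a=1$, and then (10), we obtain
$$
|\mathcal C|\le\sum_I\operatorname{vol}(K_I)\le\lambda^j\operatorname{vol}(K_J)\sum_I\lambda^{|I|-d}=(1+1/\lambda)^d\lambda^j\operatorname{vol}(K_J).
$$
This proves (a).

For (b), consider the function
$$
\mathbf c\mapsto\operatorname{vol}\big(K_J\cap(\mathbf c+[-\tfrac a2,\tfrac a2]^J)\big).
$$
Its integral over $\mathbb R^J$ is $a^{|J|}\operatorname{vol}(K_J)$. It vanishes outside $K_J+[-\frac a2,\frac a2]^J$, a set whose volume is at most $(1+a/\lambda)^{|J|}\operatorname{vol}(K_J)$ by (9) and (10). At some $\mathbf c$ the function is therefore at least $(1+a/\lambda)^{-d}a^{|J|}$. □

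**Proof of Lemma 4.** Let $p(\mathbf y)=\mathrm P\{[\mathbf y+\mathbf W]\in\mathcal H\}$. This function is continuous, because $\mathbf W$ has a density and translation is continuous in $L^1$. Exactly one of $[\mathbf y+\mathbf W]$ and $[\mathbf y+\widetilde{\mathbf W}]$ belongs to $\mathcal H$ with probability $2p(\mathbf y)(1-p(\mathbf y))$. By hypothesis this probability is less than $\frac12$ for $\mathbf y\in sK$, so $p\ne\frac12$ on $sK$. Since $p(\mathbf 0)=1$ and $sK$ is connected, $p>\frac12$ throughout $sK$.

The conclusion is trivial for $J=\varnothing$. Otherwise, every $\boldsymbol\xi\in sK_J$ is the projection of a point of $sK$, and so
$$
\mathrm P\{[\boldsymbol\xi+\mathbf W_J]\in\mathcal H_J\}>\tfrac12 .
$$
For each fixed value of $\mathbf W$, the set of $\boldsymbol\xi\in\mathbb R^J$ with $[\boldsymbol\xi+\mathbf W_J]\in\mathcal H_J$ has volume $|\mathcal H_J|\le|\mathcal H|$. Integrating over $sK_J$ and applying Tonelli's theorem gives $\frac12s^{|J|}\operatorname{vol}(K_J)\le|\mathcal H|$. □
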